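# Flatness of Link Force and Link Direction for Aerial Robots Tethered Away from the Center of Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an aerial vehicle tied to the ground by a straight inextensible link, massless or heavy, attached at an arbitrary point of its body. When this point is the center of mass, the link direction and the link force are known to be entries of a flat output. We determine what remains of this property under an offset, allowing flat outputs of any differential order. The system is locally flat on an open dense set for every offset. If the offset is nonzero and along the thrust axis, however, neither quantity belongs to a flat output at any operating point. In the plane, every nonzero offset excludes the link force. In three dimensions, an offset off the thrust axis generically restores each quantity, but never both together. For a heavy link, this holds for the force at one particular cross-section, located at $1/\sqrt3$ of the length from the anchor when the link is uniform. If the offset is neither parallel nor perpendicular to the thrust, every other cross-section fails on an open set of configurations. For off-axis offsets we also give an exactly linearizing local controller of position and link force.

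## I. Introduction

A tether gives an aerial robot power, communication and a way to exert forces on its surroundings. The force along the tether then becomes a variable to control, since a cable must stay taut and a bar must not buckle.

Planar controllers for taut tethers were proposed in [2], [3]. Tognon and Franchi [1] showed that the planar system has two flat outputs: elevation and attitude, and elevation and link force. The second makes an internal force as freely assignable as a position. Three-dimensional versions are collected in [5]. Lee [4] tracks the direction and tension of a heavy link in space, and flat outputs for lumped-mass tethers are given in [6], [7].

These designs attach the link at the center of mass (CoM) of the vehicle, which a real hook can only approximate. A planar model with an offset and a heavy link is simulated in [1, Sec. VI-C], where the offset gives one controller a steady error and destabilizes the other. For a load suspended from an offset, [8] obtains flatness under the assumption of small angular acceleration. For a rigid tool, the internal dynamics caused by an offset are studied in [9].

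This leaves a structural question. *Does the offset only call for better companion outputs, or does it remove the link force from every flat output?* To our knowledge, it has not been considered. We show that:

1. the offset and the link mass never destroy generic flatness;
2. a hook directly above or below the CoM removes both the link force and the link direction from every flat output;
3. in three dimensions, any sideways displacement of the hook generically restores each of them, with the force of a heavy link taken at a specific cross-section.

Two known ideas are used. The positive results rely on a weighted center, as do the center of oscillation of [11], the configuration flat outputs of [12] and the CoM-based analysis of aerial manipulators in [10]. The negative results develop the highest-derivative argument behind the ruled-manifold criterion of Sluis [13] and Rouchon [14]; see also [15].

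Sec. II presents the model, the problem and the main theorem. Sec. III constructs the flat outputs, and Sec. IV proves the impossibility results. Sec. V gives the controller, and Sec. VI concludes.

## II. Dynamic Model and Problem Statement

Place the origin at the anchor, and let $z$ be the upward unit vector. The vehicle has mass $m_R>0$, positive definite inertia $J_R$, attitude $R\in SO(3)$ and body angular velocity $\omega$. Its inputs are a torque $\tau_R\in\mathbb R^3$ and a thrust $f_R\in\mathbb R$ along a unit vector $b$ fixed to the body.

The link is thin, straight and inextensible, with length $l$ and direction $d\in\mathbb S^2$. Its linear density $\varrho$ is either zero (*massless* link) or continuous and positive (*heavy* link). Both joints are passive. The attachment point has body coordinates $r$, so the CoM is at $p_B=ld-Rr$.

We call the offset *centered* if $r=0$, *axial* if $Rr$ is a nonzero multiple of $b$, and *off-axis* otherwise. An off-axis offset is *oblique* if it is not perpendicular to $b$.

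Set $S=\int_0^l\sigma\varrho\,d\sigma$ and $I=\int_0^l\sigma^2\varrho\,d\sigma$. If $F$ is the force applied by the vehicle to the link, then

$$m_R\ddot p_B=f_Rb-m_Rgz-F,\tag{1a}$$

$$J_R\dot\omega+\omega\times J_R\omega=\tau_R-r\times R^TF,\tag{1b}$$

$$d\times(I\ddot d+Sgz-lF)=0.\tag{1c}$$

The kinetic energy is positive definite. Hence (1) determines the accelerations and $F$ uniquely, as analytic functions of the state and input. We call (1) the *spatial system*. The *planar system* has $d$, $b$ and $Rr$ in a fixed vertical plane and a scalar torque, as in [1, Sec. VI-C].

The *link force* at distance $s\in[0,l]$ from the anchor, positive in tension, is

$$f_L^s=d\cdot\Big(F-\int_s^l(\sigma\ddot d+gz)\,\varrho\,d\sigma\Big).$$

### A. Reduction to One Force Balance

By (1c), $F=(I\ddot d+Sgz)/l+\lambda d$ for a scalar $\lambda$. Define

$$M=m_R+\frac I{l^2},\qquad W=\Big(m_R+\frac Sl\Big)g,\qquad e=-\frac{m_R}{M}Rr,\qquad c=ld+e .$$

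The point $c$ is fixed to the vehicle, and is its CoM when the link is massless. Equation (1a) becomes

$$A:=M\ddot c+Wz=f_Rb-\lambda d.\tag{2}$$

Conversely, every smooth solution $(d,R,f_R,\lambda)$ of (2) is a motion of (1), with the torque given by (1b). Since $d\cdot\ddot d=-|\dot d|^2$,

$$\lambda=f_L^s+\alpha(s)|\dot d|^2-\beta(s)\,d\cdot z,\tag{3}$$

where

$$\alpha(s)=\frac Il-\int_s^l\sigma\varrho\,d\sigma,\qquad \beta(s)=g\Big(\frac Sl-\int_s^l\varrho\,d\sigma\Big).$$

For a heavy link, $\alpha$ is strictly increasing and $\alpha(0)<0<\alpha(l)$. It therefore has a unique zero $s_*$. A uniform link of mass $m_L$ has $\alpha=m_L(3s^2-l^2)/(6l)$, so that

$$s_*=l/\sqrt3 .$$

For a massless link, $\alpha=\beta=0$, the force does not depend on $s$, and any section serves as $s_*$. We write $f_L^*=f_L^{s_*}$ and $\beta_*=\beta(s_*)$.

Throughout, $\rho=|e|$, $\delta$ is the constant angle between $b$ and $e$, and $\Pi$ is the orthogonal projection onto $b^\perp$. We also set $\Delta=b\cdot(e\times d)$.

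### B. Problem and Main Result

An *operating point* consists of a state, an input and all input derivatives. Operating points carry the product topology, and each function depends on finitely many of their coordinates. A property holds *generically* if it holds on an open dense set. In particular, a nonzero analytic function is generically nonzero.

Following [16], an output $y$ with as many entries as there are inputs is *flat* on an open set $\mathcal U$ if its derivatives $(y,\dot y,\dots)$ form a coordinate system on $\mathcal U$. Thus they range over an open set, and the state and input are smooth functions of finitely many of them. The output may involve input derivatives of any finite order.

A quantity *belongs to a flat output* at an operating point if it is among the entries of an output that is flat near that point. Unit vectors are understood in local coordinates.

**Problem.** For which offsets do $d$, $f_L^s$, or both together belong to a flat output?

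**Theorem.** *Let the link be massless or heavy.*

1. *For every offset, the planar and spatial systems generically have a local flat output.*
2. *The quantities $d$ and $f_L^*$ belong to a flat output as stated in Table I. The first row, and every entry marked "nowhere", also hold with $f_L^*$ replaced by any $f_L^s$.*
3. *Consider the spatial system with a heavy link and an oblique offset, and let $s\ne s_*$. There is an open set of configurations, containing equilibria with positive thrust, over which $f_L^s$ belongs to no flat output. Hence $s_*$ is the only section whose force generically belongs to a flat output.*

**Table I.** Where each quantity belongs to a flat output.

| System and offset | $d$ | $f_L^*$ | $d$ and $f_L^*$ together |
|---|---|---|---|
| Planar or spatial, centered | generically | generically | generically |
| Planar, nonzero | generically | nowhere | nowhere |
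| Spatial, axial | nowhere | nowhere | nowhere |
| Spatial, off-axis | generically | generically | nowhere |

The first row is essentially known [1], [4], [5] and is included for comparison.

## III. Differential Flatness

In each case below, we solve (2) for $(d,R,f_R,\lambda)$ in terms of finitely many derivatives of the output. The solution is smooth, locally unique, and defined for all nearby values of those derivatives. By Sec. II-A, this proves flatness. Discrete ambiguities are resolved by continuity.

### A. Centered Offsets and the Planar System

If $r=0$, the curves $d$ and $f_L^s$ determine $A$ and $\lambda$, and hence $f_Rb=A+\lambda d$. Where $f_R\neq0$, this gives $f_R$ and $b$. In space, we add a yaw angle $\psi$, meaning any function that completes $b$ to a chart of $SO(3)$. This proves the first row of Table I.

In the plane, for any offset, elevation and attitude determine the configuration and hence $A$. Equation (2) then gives $f_R$ and $\lambda$ whenever $b$ and $d$ are not parallel. The first flat output of [1] therefore survives unchanged.

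### B. Axial Offsets: Flatness with Respect to $(c,\psi)$

Here $e=\bar\rho b$ with $\bar\rho=\pm\rho$. Eliminating $d=(c-\bar\rho b)/l$ from (2) and from $|d|=1$ gives

$$A=\tilde f\,b-\frac\lambda l\,c,\qquad 2\bar\rho\,b\cdot c=|c|^2+\rho^2-l^2,\tag{4}$$

with $\tilde f=f_R+\bar\rho\lambda/l$. Assume $c\times A\ne0$. This condition is generic, because it holds at any equilibrium where $c$ is not vertical.

By (4), $b$ lies in the plane of $c$ and $A$, is not parallel to $c$, and makes a known angle with $c$. Thus $b$ is a smooth function of $(c,\ddot c)$, and so is $d$. The vectors $b$ and $d$ span that plane, so (2) gives $f_R$ and $\lambda$. Finally, $\psi$ gives $R$.

### C. Off-Axis Offsets: Flatness with Respect to $y^a=(d,e)$

The curves $d$ and $e$ determine $A$. The remaining unknowns are $f_R$, $\lambda$ and the rotation angle of the vehicle about $e$. The Jacobian of $f_Rb-\lambda d$ with respect to them has columns $b$, $-d$ and $f_R\,e\times b/\rho$. Its determinant is $\pm f_R\,(d\cdot\Pi e)/\rho$.

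This is generically nonzero, since $\Pi e\neq0$. The inverse function theorem then shows that $y^a$ is flat.

### D. Off-Axis Offsets: Flatness with Respect to $y^b=(c,f_L^*)$

At $s_*$, the velocity disappears from (3). It therefore suffices to invert locally the map between seven-dimensional manifolds

$$\Psi(d,R,f_R,T)=\big(c,\ f_Rb-\lambda d,\ T\big),\qquad \lambda=T-\beta_*\,d\cdot z,\tag{5}$$

and to evaluate $\Psi^{-1}$ at $(c,\,M\ddot c+Wz,\,f_L^*)$. We claim that $\Psi$ is a local diffeomorphism wherever $f_RD\ne0$, where

$$D=(lf_R+\lambda\,b\cdot e)\,\Delta+\beta_*\,\big(z\cdot(e\times d)\big)(d\cdot\Pi e).\tag{6}$$

Take a vector in the kernel of the differential. Denote its components by primes, and its infinitesimal rotation by $\Omega$. Then $T'=0$ and $ld'=-\Omega\times e$. The constraint $d\cdot d'=0$ gives $\Omega\cdot(e\times d)=0$.

Since $D\ne0$ implies $e\times d\ne0$, we can write $\Omega=\Omega_1e+\Omega_2d$. Hence $d'=\Omega_2\,e\times d/l$, and the middle component of (5) gives

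$$f_R'\,b+\Omega_1f_R\,e\times b+\frac{\Omega_2}{l}\Big[lf_R\,d\times b-\lambda\,e\times d+\beta_*\big(z\cdot(e\times d)\big)d\Big]=0 .$$

The inner product with $\Pi e$ yields $\Omega_2D=0$. Thus $\Omega_2=0$, and then $f_R'=\Omega_1=0$. This proves the claim.

It remains to check that $f_RD$ is not identically zero. Choose a configuration with $d=z$ and $\Delta\ne0$. The map $(d,R)\mapsto c$ is a submersion there, so any pair $(f_R,\lambda)$ satisfies (2) for suitable accelerations. Taking $\lambda=0$ and $f_R\neq0$ gives $f_RD=lf_R^2\Delta\neq0$.

This proves part 1 of the Theorem and all positive entries of Table I.

*Case of a massless link.* The inversion is then explicit. The known vector $v=A+f_L^*c/l$ equals $f_Rb+f_L^*e/l$, so its norm gives a quadratic equation for $f_R$. Next, $e$ is found by intersecting the sphere $|e|=\rho$ with the two planes

$$2c\cdot e=|c|^2+\rho^2-l^2,\qquad v\cdot e=f_R\rho\cos\delta+f_L^*\rho^2/l .$$

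Finally, $b=(v-f_L^*e/l)/f_R$, and the pair $(b,e)$ determines $R$.

## IV. Obstructions to Flatness

### A. The Highest Derivative

Each proof assumes that an output $y$ of the excluded type is flat on a nonempty open set $\mathcal U$, and derives a contradiction. We may shrink $\mathcal U$ freely. In particular, we may impose finitely many generic conditions and take $\mathcal U$ to be a box in the coordinates $y_j^{(i)}$.

Let $q$ be a vector function that depends on some $y_j^{(i)}$. Let $\xi$ be the highest derivative of $y_j$ on which it depends, possibly $y_j$ itself. Put $\eta=\dot\xi$ and $\zeta=\ddot\xi$, and let a prime denote $\partial/\partial\xi$. After shrinking $\mathcal U$, we have $q'\ne0$. The chain rule gives

$$\dot q=q'\eta+q_0,\qquad \ddot q=q'\zeta+q''\eta^2+q_1\eta+q_2,\tag{7}$$

with all coefficients independent of $\eta$ and $\zeta$. We call this procedure *expanding $q$*.

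Suppose that $f_L^s$ is an entry of $y$. It is then independent of $\eta$ and $\zeta$. The pair $(d,e)$ is not constant on any open set, so we may expand it. Writing $\alpha=\alpha(s)$, we obtain from (2), (3) and (7)

$$N:=f_Rb=Mc'\zeta+\big(Mc''+\alpha|d'|^2d\big)\eta^2+N_1\eta+N_0,\tag{8}$$

again with coefficients independent of $\eta$ and $\zeta$.

If $b$ is also independent of $\eta$ and $\zeta$, then $\Pi$ annihilates each coefficient in (8). The first gives $c'=\kappa b$ for a scalar $\kappa$, so that $\Pi c''=\kappa b'$. Together with the second, this yields

$$c'=\kappa b,\qquad M\kappa\,b'+\alpha|d'|^2\,\Pi d=0.\tag{9}$$

For nonzero planar offsets and for axial offsets, $b$ is a function of $e$, so (9) applies.

### B. Link Force in the Plane

Let $r\neq0$, and suppose that $f_L^s$ is an entry of $y$. Let $\varphi$, $\theta$ and $\theta+\delta$ be the polar angles of $d$, $b$ and $e$, and put $\gamma=\varphi-\theta$. After expanding $(d,e)$, equations (9) read

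$$l\varphi'\cos\gamma+\rho\theta'\cos\delta=0,\qquad \kappa=-l\varphi'\sin\gamma-\rho\theta'\sin\delta,$$

$$M\kappa\theta'+\alpha\varphi'^2\sin\gamma=0.$$

We may assume $\cos\gamma\ne0$. The first equation makes $(\varphi',\theta')$ a nonzero multiple of $(\rho\cos\delta,-l\cos\gamma)$. The other two then give

$$Ml^2\sin(\gamma-\delta)\cos\gamma+\alpha\rho\cos^2\!\delta\,\sin\gamma=0 .$$

This trigonometric polynomial has degree exactly two, so its zeros are isolated. But $\gamma$ covers an interval on $\mathcal U$, a contradiction.

### C. Link Force with an Axial Offset

Suppose that $f_L^s$ is an entry of $y$, and put $x=b\cdot d$. We impose the generic conditions

$$x^2<1,\qquad Ml^2x+\alpha\bar\rho\ne0,\qquad b\cdot c\ne0,\qquad c\times A\ne0.$$

*1) Equations (9) force $\kappa=0$.* The inner products of $ld'+\bar\rho b'=\kappa b$ with $b$ and $d$ give

$$l\,b\cdot d'=\kappa,\qquad \bar\rho\,d\cdot b'=\kappa x .$$

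Suppose $\kappa\ne0$. By (9), $b'$ lies in the plane of $b$ and $d$, and hence so does $d'$. Since $d'\perp d$, we have $|d'|^2(1-x^2)=(b\cdot d')^2=\kappa^2/l^2$. The inner product of the second equation of (9) with $d$ is therefore

$$\kappa^2\Big(\frac{Mx}{\bar\rho}+\frac{\alpha}{l^2}\Big)=0,$$

which has been excluded.

*2) Case $\alpha\ne0$.* Expand $(d,e)$. By step 1, $\kappa=0$. Then (9) gives $d'=0$ and $c'=0$, so $e'=0$. This contradicts $(d,e)'\neq0$.

*3) Case $\alpha=0$.* Expand $c$ instead, so that $c'\neq0$ and $A$ is affine in $\zeta$. At this stage $b$ could depend on $\eta$ and $\zeta$, and we must show that it does not.

Write $b=\cos\gamma\,\hat c+\sin\gamma\,u$, where $\hat c=c/|c|$, $0<\gamma<\pi$, and $u\perp c$ is a unit vector. By (4), $\gamma$ depends only on $|c|$. By assumption, $\cos\gamma\ne0$. The part of $A$ orthogonal to $c$ is $A_\perp=hu$, with $h=\tilde f\sin\gamma\ne0$.

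Equation (3) and $d=(c-\bar\rho b)/l$ give $\lambda|c|/l=k_1+k_2\,z\cdot u$, with $k_1$ and $k_2$ independent of $\eta$ and $\zeta$. The component of (4) along $\hat c$, multiplied by $h$, is

$$h\,(A\cdot\hat c+k_1)=\cot\gamma\,|A_\perp|^2-k_2\,z\cdot A_\perp .\tag{10}$$

Vary $\zeta$ alone, and suppose that $u$ changes. Then $A_\perp$ moves along a line that misses the origin. Thus $h^2=|A_\perp|^2$ is a quadratic in $\zeta$ without real roots, and $h$ is not a rational function of $\zeta$. However, the right side of (10) is a polynomial of degree exactly two, and the factor multiplying $h$ is affine. This is impossible.

Hence $u$, $b$, $d$ and $\lambda$ are independent of $\zeta$. Differentiating (2) with respect to $\zeta$ gives $c'=\kappa b$ with $\kappa\ne0$. It follows that $b=\pm c'/|c'|$, and with it $d$ and $\lambda$, is independent of $\eta$ as well.

The coefficient of $\eta^2$ in the projection of (2) by $\Pi$ now gives $\kappa b'=\Pi c''=0$. So (9) holds with $\kappa\ne0$, contradicting step 1.

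### D. Link Direction with an Axial Offset

We first reduce the dynamics for a prescribed curve $d(t)$. Where $b$ and $d$ are not parallel, write

$$b=\cos\gamma\,d+\sin\gamma\,u,\qquad n=d\times u,\qquad 0<\gamma<\pi,$$

with $u\perp d$ a unit vector. Define $v_1$, $v_2$ and $w$ by

$$\dot d=v_1u+v_2n,\qquad \dot u=-v_1d+wn,\qquad \dot n=-v_2d-wu .$$

Let $\phi$ be the angle of $u$ about $d$, measured from a local unit vector field on $\mathbb S^2$. Then $w=\dot\phi+w_0(d,\dot d)$ for a smooth function $w_0$. Equation (2) can be solved for $f_R$ and $\lambda$ exactly when

$$n\cdot\ddot b=-a,\qquad a:=\frac{n\cdot(Ml\ddot d+Wz)}{M\bar\rho}.$$

Differentiating $b$ twice and using $\dot v_2=n\cdot\ddot d-v_1w$, we find

$$n\cdot\ddot b=\cos\gamma\;n\cdot\ddot d+(\dot w-v_1v_2)\sin\gamma+2\dot\gamma\,(w\cos\gamma-v_2\sin\gamma).$$

To eliminate $\dot\gamma$, set $H=\gamma-\sin\gamma\cos\gamma$ and $P=w\sin^2\gamma-v_2H$. Since $dH/d\gamma=2\sin^2\gamma$, the dynamics are equivalent to

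$$\begin{aligned}\dot\phi&=w-w_0,\qquad w=\frac{P+v_2H}{\sin^2\gamma},\\ \dot P&=G:=-a\sin\gamma-\gamma\,n\cdot\ddot d+v_1v_2\sin^2\gamma+v_1wH .\end{aligned}\tag{11}$$

This is a system with state $(\phi,P)$ and input $\gamma$. The coefficients $a$, $v_1$, $v_2$ and $n\cdot\ddot d$ depend only on $(\phi,d,\dot d,\ddot d)$. Since these arguments can be chosen freely, $av_2\neq0$ generically, and we impose this condition.

Suppose that $y_1$ and $y_2$ are coordinates of $d$. The initial value of $\phi$ in (11) can be perturbed without changing $d(t)$. Hence $(\phi,P)$ depends on $y_3$, $y_4$ or their derivatives. Expand it with respect to such an entry, and vary $\eta$ alone.

By (7), $(\dot\phi,\dot P)$ traces a nondegenerate segment, while $\phi$, $P$ and all derivatives of $d$ stay fixed. So $\gamma$ covers an interval on which

$$k_0+k_1w(\gamma)+k_2G(\gamma)=0$$

for constants with $(k_1,k_2)\ne(0,0)$.

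After multiplication by $\sin^2\gamma$, the left side is a finite combination of the linearly independent functions $\gamma^j\exp(\mathrm ik\gamma)$. Odd frequencies $k$ occur only in the term $-k_2a\sin^3\gamma$, so $k_2=0$. The only nonperiodic term left is $k_1v_2\gamma$, so $k_1=0$. This is a contradiction.

### E. Link Direction and Link Force Together

By Secs. IV-B and IV-C, only the spatial off-axis case remains. Introduce the bilinear form

$$K(X,Y)=(X\cdot e)(Y\cdot e)-\rho^2\cos^2\!\delta\;X\cdot Y .$$

The thrust vector $N=f_Rb$ always satisfies $K(N,N)=0$.

Suppose that $y=(d,f_L^s,y_4)$ is flat, and assume $f_R\neq0$. If $e$ were independent of $y_4$ and its derivatives, the same would hold for $N=A+\lambda d$. It would then hold for $b$, $R$ and the inputs. This is impossible, because $y_4$ is a function of the operating point.

We may therefore expand $e$ with respect to $y_4$, and (8) holds with $d'=0$ and $c'=e'$. The coefficient of $\zeta^2$ in $K(N,N)$ is $-M^2\rho^2\cos^2\delta\,|e'|^2$, so $\cos\delta=0$. Then $N\cdot e$ vanishes identically. Its coefficient of $\eta^2$ is $M\,e\cdot e''=-M|e'|^2\neq0$, a contradiction.

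This completes the proof of part 2.

### F. Other Cross-Sections of a Heavy Link

Let the offset be oblique and let $s\ne s_*$, so that $\alpha\ne0$. Put $Q=(b\times d)\cdot(e\times d)$, and choose a reference configuration with

$$\Delta=0,\qquad \alpha\,(b\cdot d)\,Q>0,\qquad K(d,d)\ne0 .\tag{12}$$

Such a configuration exists. For all but finitely many unit vectors $d$ in the plane of $b$ and $e$, the quantities $b\cdot d$, $Q$ and $K(d,d)$ are nonzero. Replacing $d$ by $-d$ changes the sign of the first only.

Conditions (12) are invariant under rigid rotations about the anchor. Rotating until $b-d$ points upward gives an equilibrium with $f_R=\lambda=W/|b-d|>0$.

*1) Near this configuration, (9) has no solution with $\kappa\ne0$.* Given such a solution, let $\Omega$ be its infinitesimal rotation, and put $\mu=-\alpha|d'|^2/(M\kappa)$. Then $\Omega\times b=\mu\,\Pi d$, so $\Omega=\mu\,b\times d+\nu b$ for some $\nu$. Moreover, $ld'=\kappa b-\Omega\times e$. The constraint $d\cdot d'=0$ and the definition of $\mu$ become

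$$\kappa\,b\cdot d=\mu Q+\nu\Delta,\qquad Ml^2\kappa\mu+\alpha\,|\kappa b-\Omega\times e|^2=0.\tag{13}$$

At the reference configuration, these imply

$$Ml^2\frac{\alpha Q}{b\cdot d}\,\mu^2+\alpha^2|\kappa b-\Omega\times e|^2=0 .$$

Both terms are nonnegative by (12). Hence $\mu=\kappa=0$ and $\nu\,b\times e=0$, so $\nu=0$.

Equations (13) are homogeneous in $(\kappa,\mu,\nu)$ and continuous in the configuration. By compactness of the unit sphere, they have only the zero solution throughout a neighborhood $\mathcal B$ of the reference configuration. We also arrange that $K(d,d)\neq0$ on $\mathcal B$.

*2) A flat output would provide such a solution.* Suppose that $f_L^s$ is an entry of an output that is flat at an operating point over $\mathcal B$. Assume $f_R\ne0$, and expand $(d,e)$.

If $c'$ vanished identically, we would have $c''=0$ and $d'\ne0$. By (8), the coefficient of $\eta^4$ in $K(N,N)$ would be $\alpha^2|d'|^4K(d,d)\ne0$, which is impossible. We may therefore assume $c'\ne0$.

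Differentiating $K(N,N)=0$ once and twice with respect to $\zeta$ gives $K(N,c')=K(c',c')=0$. For an oblique offset, $K$ has signature $(1,2)$, so two $K$-orthogonal null vectors are parallel. Thus $b=\pm c'/|c'|$ is independent of $\eta$ and $\zeta$, and (9) holds with $\kappa\ne0$.

This contradicts step 1 and completes the proof of the Theorem. $\square$

## V. State-Feedback Control

### A. Controller for $y^b$

Consider the spatial system with an off-axis offset and a measured state. We use a compensator with states $(f_R,\dot f_R,T,\dot T)$, where $T$ is the commanded link force. Let $\chi$ be local coordinates of $(d,R,f_R,T)$, and write (5) as $\Psi(\chi)=(c,\bar A,T)$. Then

$$\ddot\Psi=E(\chi)\ddot\chi+B(\chi,\dot\chi),$$

where $E$ is the Jacobian of $\Psi$. By Sec. III-D, $E$ is invertible where $f_RD\ne0$. For virtual inputs $V_1\in\mathbb R^3$ and $V_2\in\mathbb R$, set

$$\ddot\chi=E^{-1}\left(\begin{bmatrix}(\bar A-Wz)/M\\ MV_1\\ V_2\end{bmatrix}-B\right).\tag{14}$$

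The last two entries of (14) drive the compensator. The first five specify $\ddot d$ and $\dot\omega$. From these, compute

$$F=(I\ddot d+Sgz)/l+(T-\beta_*\,d\cdot z)\,d,$$

and apply the torque given by (1b).

By the first block of (14), these accelerations and this force satisfy (2), and hence (1). By uniqueness, they are the actual ones. Consequently $f_L^*=T$ and $A=\bar A$, and

$$c^{(4)}=V_1,\qquad \ddot f_L^*=V_2 .$$

The map from $(\chi,\dot\chi)$ to $(c,\dot c,\ddot c,c^{(3)},T,\dot T)$ is the tangent map of $\Psi$, up to an affine change of coordinates. It is thus a local diffeomorphism on all $10+4=14$ states, and no internal dynamics remain.

Take a smooth reference motion whose $(\chi,\dot\chi)$ stays in a compact subset of $\{f_RD\neq0\}$. Choose $V_1$ and $V_2$ to make the linear error dynamics Hurwitz. The local inverses of the tangent map have uniform radii and Lipschitz constants along the reference. Hence sufficiently small initial errors decay exponentially, in the full state and in the link force.

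### B. Discussion on the Output and Its Singularities

The output $y^b$ stays close to the classical triple of link direction, yaw and link force. If $\rho<l$, the direction of $c$ is within $\arcsin(\rho/l)$ of $d$. Its length satisfies $|c|^2=l^2+\rho^2+2l\,d\cdot e$, so the angle between the link and the offset takes the place of yaw.

At an equilibrium, $Wz=f_Rb-\lambda d$, and (6) factors as

$$D=\Delta\Big[f_R\Big(l+\frac{\beta_*}{W}\,d\cdot\Pi e\Big)+\lambda\,b\cdot e\Big].$$

The equilibrium is therefore regular whenever

$$\Delta\ne0\qquad\text{and}\qquad |f_R|\Big(l-\frac{\rho|\beta_*|}{W}\Big)>\rho|\lambda| .$$

The first condition asks the vehicle to hold its hook out of the plane spanned by the thrust and the link. On planar motions $D$ vanishes identically, so a planar model cannot reveal this flat output.

As an example, take the parameters of [1, Sec. VI-C]: $m_R=1$ kg, $l=2$ m, a uniform link of $0.01$ kg, and $r=(0.03,0,0.03)$ m. This offset is oblique, and $s_*\approx1.155$ m. The direction of $c$ is within $1.3^\circ$ of the link. Every equilibrium with $\Delta\neq0$ and $|\lambda|\le47|f_R|$ is regular.

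## VI. Conclusions

An aerial robot on a straight inextensible link is generically flat wherever the link is attached. The attachment point decides which physical variables a flat output can contain. An axial offset, however small, excludes the link direction and the link force at every operating point and for outputs of every order. In three dimensions, an off-axis offset generically restores each of them separately, with the force taken at $s_*$, and permits exact local tracking of that force together with the point $c$.

The classification is complete for massless links, and for heavy links at $s_*$. Two questions about sections $s\ne s_*$ of a heavy link in the spatial system remain open. The first is whether their force can belong to a flat output when the offset is exactly perpendicular to the thrust. The second is whether, for oblique offsets, it can do so locally, away from the open set found in Sec. IV-F. The controller assumes known parameters and a measured state, and has not been tested numerically.
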